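# A Pairwise Score Identity Yields Fisher Parent Completion

Claude

*Autonomous unpublished manuscript*

## Abstract

Kang, Lee, Song, and Park (2026) proved Fisher parent completion for additive noise models: the local Fisher information of a node, given a set of nondescendants, reaches the Fisher information of its noise precisely when the set contains every parent. We give a short, self-contained proof. Expanding one square expresses the information gap as the integral of a continuous squared score difference against a positive weight. Both the inequality and its equality case are read from this formula. The proof uses neither regular conditional distributions nor a measurability argument, and it dispenses with the auxiliary regularity conditions of the original theorem. The same formula bounds the gap from below and extends the theorem to nonadditive mechanisms.

## 1 Introduction

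Source-first causal discovery needs a criterion for deciding whether a conditioning set already holds all parents of a node. Conditional variance plays this role in linear equal-variance models (Chen et al., 2019). For nonlinear additive noise models (ANMs), Kang et al. (2026, Theorem 1) showed that local Fisher information does so. This theorem, *Fisher parent completion*, is the key result of their paper and underlies the recovery guarantees of their FiCS algorithm.

Most of the original proof concerns the equality case. It first shows that a zero gap makes the structural signal measurable with respect to the conditioning variables. It then shows that such measurability is impossible when a parent is omitted. Each implication requires its own treatment of null sets. Can the gap be connected to the structural function directly?

Our answer is a *pairwise score identity*. We hold the conditioning variables fixed and compare the noise scores at two configurations of the omitted variables. In these coordinates, the score difference is continuous and its weight is positive. A zero gap therefore forces equality at every point, and the intermediate measurability statement is never needed.

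This note makes two contributions.

- **A short proof under fewer assumptions.** We prove the full theorem from one identity. Second derivatives, vanishing boundary terms, and differentiation under the integral are no longer assumed.
- **Two consequences of the argument.** The identity gives an explicit lower bound on the parent-omission margin. Its proof also applies to general positive conditional densities, including location-scale mechanisms.

## 2 Related Work

**Parent recovery in additive noise models.** The completion theorem and its terminology are due to Kang et al. (2026), whose Appendix A.1 contains the only earlier proof known to us. We share with that proof the elementary fact that equal scores force proportional densities. Peters et al. (2014) derive causal minimality from nonconstant structural functions, which is the corresponding statement for conditional independence.

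**Fisher information under mixing.** That mixing cannot increase Fisher information is classical (Stam, 1959; Blachman, 1965; Bobkov et al., 2014), and Cohen (1968) established strict convexity. In connection with Carlen's (1991) superadditivity, Kagan and Landsman (1997) showed that a second variable adds no location information exactly when it is independent of the first. Pollard (2013, Theorem 7) treats information loss through score projection and reviews its history. Our proof invokes none of these results.

**Lagrange's identity.** Writing a variance as half the mean squared difference of two independent copies is the classical Lagrange proof of the Cauchy–Schwarz inequality. We claim no novelty for this device. Our contribution is to apply it in the coordinates of the omitted variables, where it also decides the graphical equality case.

## 3 Fisher Parent Completion via Pairwise Scores

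We state the theorem together with the identity, compare the two proofs, and record the two consequences. All proofs are in Appendix A.

### 3.1 The Pairwise Score Identity in Additive Noise Models

Let $G$ be a finite directed acyclic graph. For a node $j$, write $\mathrm{Pa}(j)$ for its parents and $\mathrm{Nd}(j)$ for its nondescendants other than $j$. An ANM over $G$ is a system

$$
X_j=f_j(X_{\mathrm{Pa}(j)})+\varepsilon_j \tag{1}
$$

with mutually independent noises.

**Assumption 1.** Each $\varepsilon_j$ has a positive $C^1$ density $\varphi_j$ on $\mathbb R$, whose score $s_j:=\varphi_j'/\varphi_j$ satisfies $I_j^\varepsilon:=\mathbb E[s_j(\varepsilon_j)^2]<\infty$. Each $f_j$ is continuous and nonconstant in every parent coordinate.

For $T\subseteq\mathrm{Nd}(i)$, the local Fisher information and the parent-omission margin are

$$
I_i(T):=\mathbb E\big[\{\partial_{x_i}\log p(X_i\mid X_T)\}^2\big],
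\qquad
\Gamma_i(T):=I_i^\varepsilon-I_i(T).
$$

The proof shows that this derivative exists almost everywhere. The set $T$ is a *Fisher completion* of $i$ when $\Gamma_i(T)=0$. Kang et al. impose Assumption 1 together with further conditions on $p(x_i\mid x_T)$, so the theorem below contains theirs.

Fix $i$ and $T$, and split the coordinates as

$$
x:=x_i,\qquad y:=x_{\mathrm{Nd}(i)\setminus T},\qquad z:=x_T .
$$

Abbreviate $\varphi:=\varphi_i$ and $s:=s_i$, and regard $f:=f_i$ as a function of $(y,z)$. Let $h(x,y,z)$ be the joint density of the three blocks, and put $p(x,z):=\int h(x,y,z)\,dy$. An empty block is treated as a single point of unit mass.

**Theorem 1 (Fisher parent completion).** *Under Assumption 1, for every node $i$ and every $T\subseteq\mathrm{Nd}(i)$,*

$$
\Gamma_i(T)=\frac12\int\big\{s(x-f(y,z))-s(x-f(\tilde y,z))\big\}^2\,
\frac{h(x,y,z)\,h(x,\tilde y,z)}{p(x,z)}\;dy\,d\tilde y\,dx\,dz. \tag{2}
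$$

*Hence $\Gamma_i(T)\ge0$, with equality if and only if $\mathrm{Pa}(i)\subseteq T$. In particular, the only minimal Fisher completion of $i$ is $\mathrm{Pa}(i)$.*

Equation (2) shows where the information is lost. An omitted parent supplies a point with $f(y,z)\ne f(\tilde y,z)$. Distinct translates of $\varphi$ have distinct scores, so the square is positive at some $x$. By continuity, it is positive on an open set, which makes the margin positive.

### 3.2 Comparison with the Original Proof

Put $M:=f_i(X_{\mathrm{Pa}(i)})$. The argument of Kang et al. has three stages.

1. A regular conditional law of $M$ and Bayes' formula express $\Gamma_i(T)$ as an expected conditional variance.
2. A zero variance is shown to give $M=m_0(X_T)$ almost surely. This uses equivalence of prior and posterior laws, Fubini's theorem over pairs of shifts, almost-everywhere periodicity of the score, and measurability of the resulting atom $m_0$.
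3. The relation $M=m_0(X_T)$ is shown to give $\mathrm{Pa}(i)\subseteq T$. This uses a further Fubini argument over three blocks of variables and two extensions from full-measure sets.

Equation (2) is a symmetrized form of the first stage. Because it integrates over the omitted variables instead of the values of $M$, a single appeal to continuity gives pointwise equality in all variables at once. The second stage reduces to comparing two translates of one density, and the third stage disappears.

### 3.3 Explicit Margins and Nonadditive Mechanisms

The statistical guarantees for FiCS assume a lower bound on $\Gamma_i(T)$. Bounding the denominator in Equation (2) provides one. Define

$$
D(t):=\int\{s(e+t)-s(e)\}^2\,\varphi(e+t)\,\varphi(e)\,de .
$$

**Corollary 1 (Explicit parent-omission margin).** *In the setting of Theorem 1, let $\widetilde M$ be a conditionally independent copy of $M$ given $X_T$. Then*

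$$
\Gamma_i(T)\ge\frac{\mathbb E[D(M-\widetilde M)]}{2\|\varphi\|_\infty}.
$$

*If $\varepsilon_i\sim N(0,\tau^2)$ and $|f_i|\le B$, then*

$$
\Gamma_i(T)\ge\frac{e^{-B^2/\tau^2}}{\sqrt2\,\tau^4}\;\mathbb E[\operatorname{Var}(M\mid X_T)].
$$

Kang et al. suggest that Fisher completions may be useful outside ANMs. Our proof needs additivity only to pass from equal conditional densities to equal values of $f$, so it also gives the following extension.

**Proposition 1 (Completion for general mechanisms).** *Let $X$ have density $\prod_j k_j(x_j\mid x_{\mathrm{Pa}(j)})$, where each $k_j$ is a positive conditional density. Fix a node $i$ with $I_i(\mathrm{Pa}(i))<\infty$. Suppose that $\partial_x\log k_i(x\mid u)$ exists and is continuous in $(x,u)$, and that $u\mapsto k_i(\cdot\mid u)$ is nonconstant in every coordinate. Then, for every $T\subseteq\mathrm{Nd}(i)$,*

$$
I_i(T)\le I_i(\mathrm{Pa}(i)),
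$$

*with equality if and only if $\mathrm{Pa}(i)\subseteq T$.*

For example, let $X_i=f(U)+g(U)\varepsilon_i$, where $U=X_{\mathrm{Pa}(i)}$, the noise is as in Assumption 1, and $f$ and $g>0$ are continuous. The conditional score is $s((x-f)/g)/g$, and the conditional quartiles determine $(f,g)$. The hypotheses on node $i$ therefore hold when $\mathbb E[g(U)^{-2}]<\infty$ and the pair $(f,g)$ is nonconstant in every coordinate. A parent that affects only the scale is still detected.

## 4 Discussion

Fisher parent completion follows from Lagrange's identity, continuity, and the fact that a positive density is determined by its score. The recovery theorems of Kang et al. (2026, Theorems 2 and 3) use completion only through its statement, so the present proof can be substituted without other changes.

Their integration-by-parts conditions remain relevant to estimation, which represents local Fisher information through second derivatives. Recovering an ordering also still requires their positive ordering margin, since completion compares conditioning sets for one node and does not rank different nodes.

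## Appendix A: Proofs of the Main Results

### A.1 Proof of Theorem 1

The set $\mathrm{Nd}(i)$ contains the parents of $i$ and the parents of each of its own members. Equation (1) therefore gives

$$
h(x,y,z)=\varphi(x-f(y,z))\,w(y,z),
\qquad
w:=\prod_{j\in\mathrm{Nd}(i)}\varphi_j\big(x_j-f_j(x_{\mathrm{Pa}(j)})\big)>0 .
$$

Put $\sigma(x,y,z):=s(x-f(y,z))$. Then $\sigma$ is continuous, $\partial_xh=\sigma h$, and $\int\sigma^2h=I_i^\varepsilon<\infty$. Write $\tilde\sigma$ and $\tilde h$ for $\sigma$ and $h$ evaluated at $(x,\tilde y,z)$.

*The identity.* Since $h$ and $\sigma^2h$ are integrable, so is $\sigma h$. Integrating $h(x,y,z)=\int_{-\infty}^x(\sigma h)(t,y,z)\,dt$ over $y$ and applying Fubini's theorem gives $\partial_xp=\int\sigma h\,dy$ almost everywhere. For almost every $(x,z)$, we have $0<p<\infty$ and $\int\sigma^2h\,dy<\infty$, and expanding the square verifies

$$
\int\sigma^2h\,dy=\frac{(\partial_xp)^2}{p}+\frac12\iint(\sigma-\tilde\sigma)^2\,\frac{h\tilde h}{p}\,dy\,d\tilde y. \tag{3}
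$$

Integrate these nonnegative terms over $(x,z)$. The left side gives $I_i^\varepsilon$. The first term on the right gives $I_i(T)$, because $\partial_x\log p(x\mid z)=\partial_xp/p$. This proves Equation (2) and $\Gamma_i(T)\ge0$.

*The equality case.* The weight $h\tilde h/p$ is positive almost everywhere, and $(\sigma-\tilde\sigma)^2$ is continuous. Hence $\Gamma_i(T)=0$ if and only if

$$
s(x-f(y,z))=s(x-f(\tilde y,z))\qquad\text{for all }x,y,\tilde y,z. \tag{4}
$$

If $s(x-a)=s(x-b)$ for all $x$, the probability densities $\varphi(\cdot-a)$ and $\varphi(\cdot-b)$ are proportional, hence equal. A positive density has a unique median, so $a=b$. Thus Equation (4) holds exactly when $f(y,z)$ does not depend on $y$. Since $f$ depends on each parent coordinate and on no other, this means $\mathrm{Pa}(i)\subseteq T$. ∎

### A.2 Proof of Corollary 1

We have $\|\varphi\|_\infty\le\int|\varphi'|\le(I_i^\varepsilon)^{1/2}<\infty$. With $w_T(z):=\int w(y,z)\,dy$, insert the bound $p(x,z)\le\|\varphi\|_\infty w_T(z)$ into Equation (2). Integrating first over $x$ gives

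$$
\Gamma_i(T)\ge\frac1{2\|\varphi\|_\infty}\int D\big(f(y,z)-f(\tilde y,z)\big)\,
\frac{w(y,z)\,w(\tilde y,z)}{w_T(z)}\,dy\,d\tilde y\,dz .
$$

The last factor is the joint density of $X_T$ and two conditionally independent copies of the omitted variables. This proves the first bound.

For Gaussian noise,

$$
\|\varphi\|_\infty=\frac1{\tau\sqrt{2\pi}},
\qquad
D(t)=\frac{t^2}{\tau^4}\cdot\frac{e^{-t^2/(4\tau^2)}}{2\tau\sqrt\pi}.
$$

The second bound follows from $|M-\widetilde M|\le2B$ and $\mathbb E[(M-\widetilde M)^2]=2\,\mathbb E[\operatorname{Var}(M\mid X_T)]$. ∎

### A.3 Proof of Proposition 1

Regard $k_i$ as a function of $(x,y,z)$, and put $w:=\prod_{j\in\mathrm{Nd}(i)}k_j$, $h:=k_iw$, and $\sigma:=\partial_x\log k_i$. Then $h$ is the positive joint density of the three blocks, $\sigma$ is continuous, $\partial_xh=\sigma h$, and $\int\sigma^2h=I_i(\mathrm{Pa}(i))<\infty$.

The derivation of Equation (3) used only these properties. Integrating it gives $I_i(T)\le I_i(\mathrm{Pa}(i))$, with equality exactly when $\sigma(x,y,z)=\sigma(x,\tilde y,z)$ at every point. Positive $C^1$ densities on $\mathbb R$ have the same score if and only if they coincide. Equality therefore holds exactly when $k_i(\cdot\mid y,z)$ does not depend on $y$, that is, when $\mathrm{Pa}(i)\subseteq T$. ∎
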